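# The smallest single linear program for the prenucleolus of an $n$-person game has size $\Theta(2^n)$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cooperative games, Nucleolus, Lexicographic optimization, Extended formulations

## Abstract

Puerto and Perea obtained the nucleolus over preimputations (the prenucleolus) from one linear program with $O(4^n)$ variables and constraints. We determine how far this size can be reduced when the game enters only through the right-hand side. We construct one program, valid for all $n$-person games, with $O(2^n)$ variables and constraints and with constraint coefficients in $\{-1,0,1\}$. Every such program has at least $2^n-n-2$ inequalities, so the order is optimal. The hidden constant is large and the objective weights are very small: the result concerns formulation size, not practical computation.

## 1. Introduction

The nucleolus of Schmeidler [18] is usually computed by a sequence of linear programs [11], for instance $n-1$ programs with about $2^n$ rows each [15]. Kohlberg [10] showed that one program suffices, at the price of $O((2^n)!)$ constraints. Owen [13] reduced this number to $O(4^n)$ using very large coefficients. Puerto and Perea [17] reached $O(4^n)$ variables and constraints with constraint coefficients in $\{-1,0,1\}$. They minimize an ordered weighted sum of the excesses, linearized as in [12]. They also report that in experiments about $n$ leading excesses suffice, which leaves $O(n2^n)$ constraints.

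The best bound for all games that we know in the literature is $O(n2^n)$. It follows by dualizing the formulation of the permutahedron due to Goemans [6]. His matching lower bound shows that an ordered sum of all the excesses with distinct weights has no smaller extended formulation.

In this paper we give up that objective and obtain a program of size $O(2^n)$, linear in the size of the game. We also prove that no program in which the game enters only through the right-hand side is smaller by more than a constant factor. As in [17], the nucleolus is taken over preimputations.

A sequential scheme passes through a chain of up to $n$ subspaces spanned by coalitions, and pays about $2^n$ rows for each. We share these rows in two ways. While the subspaces contain few coalitions, two rows per coalition serve all of them. Once they contain many, they fall into a bounded number of layers, and a bounded number of rows per coalition serves each layer.

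Section 2 collects notation and standard tools. Section 3 states the results, proves the lower bound and builds the program. Section 4 counts its size and coefficients.

## 2. Background

Let $N=\{1,\dots,n\}$ with $n\ge2$. A game is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. By a *coalition* we mean a subset other than $\emptyset$ and $N$. We write $1_S$ for the indicator vector of $S$, $1_j$ for that of $\{j\}$, and $x(S)=1_S\cdot x$. For a subspace $V$, the notation $S\in V$ means $1_S\in V$, and $\#V$ is the number of coalitions in $V$.

A *preimputation* is a vector with $x(N)=v(N)$. Its excesses are $e(S,x)=v(S)-x(S)$. The *nucleolus* $x^*=\nu(v)$ is the preimputation that lexicographically minimizes the non-increasing list of the excesses of the coalitions. Put $e^*(S)=e(S,x^*)$. We use Kohlberg's criterion [9] in its form for preimputations [14, Section 5.2].

**Lemma 2.1.** *A preimputation $x$ is the nucleolus if and only if the following holds for every real $\tau$. If $y(N)=0$ and $y(S)\ge0$ for all coalitions with $e(S,x)\ge\tau$, then $y(S)=0$ for all these coalitions.*

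In particular, every preimputation $x$ satisfies
$$e(S,x)\le e^*(S)\ \text{ whenever } e^*(S)\ge\tau\quad\Longrightarrow\quad e(S,x)=e^*(S)\ \text{ whenever } e^*(S)\ge\tau. \tag{1}$$

**Example 2.1.** Truncating the list of excesses cannot work for all games. Let $n\ge3$. Give worth $1$ to the coalitions containing both or neither of players $1$ and $2$, and worth $0$ to all other sets. At $x=0$ the level sets are closed under complements, so $x^*=0$ by Lemma 2.1. Yet every vector $\varepsilon(1_1-1_2)$ with $|\varepsilon|<1$ has the same $2^{n-1}-2$ largest excesses.

A *single linear program for the nucleolus* is a program
$$\min\{c\cdot z:\ Az\ge Bv+b,\ Ez=Fv+f\} \tag{2}$$
whose data $A,B,b,E,F,f,c$ depend only on $n$, and whose variables include $x_1,\dots,x_n$. For every game it must have an optimal solution, and every optimal solution must have $x=\nu(v)$. Its *size* is the number of variables plus the number of constraints, including sign restrictions.

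We describe our program in *stages*. A stage has its own variables and a list of linear objectives in them, to be minimized lexicographically. Its linear constraints may also involve $v$ and the variables of earlier stages. A *run* chooses an optimal solution of each stage in turn. The next lemma rests on the usual replacement of priorities by weights [10,19].

**Lemma 2.2.** *Suppose that, for every $v$, each partial run can be completed and each objective is bounded over all runs. Then there is one linear objective, independent of $v$, whose minimum under the constraints of all the stages is attained, and is attained only at runs.*

**Proof.** List all objectives as $c^1,c^2,\dots$ and minimize them one at a time under all the constraints. Suppose we have reached a face on which the variables of the first $j-1$ stages form a partial run. At any point of this face we may replace the variables of stage $j$ by an optimal solution and complete the run. This keeps us in the face, and lexicographically improves the objectives of stage $j$ unless they were already optimal. Hence these objectives attain their minima one after another, and then stage $j$ is solved optimally. So lexicographic minimizers exist and are runs.

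Write the constraints as in (2). There are finitely many cones $\{y:A'y\ge0,\ Ey=0\}$ with $A'$ a set of rows of $A$. Fix finitely many generators for each. For small $\delta>0$, the sign of $\sum_l\delta^{l-1}c^l\cdot y$ at every generator $y$ is that of the first nonzero $c^l\cdot y$.

The feasible directions at a lexicographic minimizer form one of these cones, and its generators are lexicographically nonnegative. Therefore the point minimizes $\sum_l\delta^{l-1}c^l$, and every other minimizer has the same values of all the $c^l$. $\square$

A maximum of two earlier expressions is a stage of constant size: minimize $u$ subject to $u\ge\alpha$ and $u\ge\alpha'$ (compare [1,8]). The same holds for minima, absolute values and positive parts. We call such stages *gates*.

The following simulation of circuits is standard [20]. Circuits acting on bits scaled by a real number are also used in [21].

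**Lemma 2.3.** *A Boolean circuit of size $s$ gives a linear system of size $O(s)$, with one variable per node and a variable $g\ge0$, that has the following property. If the input variables equal $g$ times given bits, then the system has exactly one solution, in which each node equals $g$ times its Boolean value.*

**Proof.** Use $z=g-z'$ for a negation. For a conjunction use $0\le z\le z'$, $z\le z''$ and $z\ge z'+z''-g$. $\square$

We also need the dual form of Goemans' construction [6].

**Lemma 2.4.** *For $m$ real inputs there is a linear system of size $O(m\log^2m)$ whose output vector is lexicographically at least the non-increasing rearrangement of the inputs. Equality is feasible.*

**Proof.** Take Batcher's sorting network [2]. For a comparator with inputs $\alpha,\alpha'$, upper output $o$ and lower output $o'$, impose $o\ge\alpha$, $o\ge\alpha'$ and $o+o'=\alpha+\alpha'$. Actual sorting is feasible.

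Mark any $k$ inputs and let the network sort the marks upward. The sum of the marked variables never decreases, and the marks end on the first $k$ outputs. So every initial sum of the outputs is at least the corresponding sum of largest inputs. $\square$

## 3. The main result

**Theorem 3.1.** *There is a single linear program for the nucleolus with $O(2^n)$ variables and constraints, whose constraint coefficients all lie in $\{-1,0,1\}$.*

**Theorem 3.2.** *Every single linear program for the nucleolus has at least $2^n-n-2$ inequalities, whatever its coefficients and its numbers of variables and equations.*

**Proof of Theorem 3.2.** Let (2) have $m$ inequalities. It is feasible for every game, so the space of pairs $(u,y)$ with $Ey=Fu$ projects onto the space of all games $u$. Adding the $m$ equations $Ay=Bu$ leaves a projection $U$ of dimension at least $2^n-1-m$.

Take such a pair $(u,y)$. Translation by $y$ maps the feasible set for $v$ onto that for $v+u$, and changes the objective by a constant. Hence $\nu(v+u)=\nu(v)+y_x$ for all $v$, where $y_x$ is the $x$-part of $y$. Put $\bar u(S)=u(S)-y_x(S)$. Adding an additive game translates the nucleolus, so $\nu(v+\bar u)=\nu(v)$ for all $v$. In particular $\bar u(N)=0$.

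Partition $N$ into coalitions, and let $v$ equal $\Lambda$ on the parts and $0$ elsewhere. In each of the games $v$ and $v+\bar u$, the excesses of the parts have a sum independent of the preimputation. Some preimputation independent of $\Lambda$ equalizes them, and for large $\Lambda$ they are then the largest excesses. So the nucleolus equalizes them in both games. The two nucleoli coincide, hence $\bar u$ is constant on the parts.

Any two disjoint coalitions belong to such a partition, so $\bar u$ is constant on all coalitions. Thus $\dim U\le n+1$, which gives the bound. $\square$

We turn to Theorem 3.1. For bounded $n$ it suffices to apply Lemmas 2.4 and 2.2 to all the excesses. From now on $n$ is large.

### 3.1. Selecting the largest entries

The first lemma selects the largest entries of a list with two inequalities per entry and a small auxiliary system.

**Lemma 3.1.** *Let $q\ge2K^2$ be a power of two, and let $(e_a)$ be a list of at least $K+1$ and at most $q^4$ real numbers. There is a linear system in $e$, variables $T_1\ge\dots\ge T_{K+1}$ and auxiliary variables such that:*

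1. *in every solution, $T$ is lexicographically at least the sorted list of the $K+1$ largest $e_a$;*
2. *for every $e$, equality is feasible.*

*It has two inequalities for each $a$, and $K^6q^3(\log q)^{O(1)}$ further variables and constraints.*

**Proof.** Regard the indices as points of $\mathbb F_q^4$. Let $\bar a\in\{0,1\}^b$ be the binary code of $a$, where $b=4\log_2q$.

*Lines.* Choose disjoint sets $D_1,D_2$, each of $K^2$ vectors of the form $(1,\lambda,\lambda^2,\lambda^3)$. Any four distinct such vectors are linearly independent. A line has *class* $j$ if its direction lies in $D_j$.

Let $A$ be a set of at most $K$ points. Call $d\in D_j$ *bad* for $A$ if $a-a'=\lambda d+\lambda'd'$ for some distinct $a,a'\in A$, some $d'\in D_{3-j}$ and some $\lambda\ne0$. By independence, each pair of points makes at most one $d\in D_j$ bad. Let $d_j(A)$ be the first direction in $D_j$ that is not bad. Let $L_j(A)$ be the union of the lines through points of $A$ with that direction. Then
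$$A'\subseteq A\quad\Longrightarrow\quad L_j(A)\cap L_{3-j}(A')\subseteq A. \tag{3}$$
Indeed, suppose $a+\lambda d_j(A)=a'+\lambda'd_{3-j}(A')$ with $a\in A$ and $a'\in A'$. Then $\lambda=0$, by the choice of $d_j(A)$ if $a\ne a'$, and by independence if $a=a'$.

*The system.* Fix a family $\mathcal H$ of $Kb+1$ maps $\mathbb F_q^4\to\{1,\dots,K^2\}$ such that each $K$-set is mapped injectively by one of them [5]. A random family works with positive probability, since a random map succeeds on a given set with probability at least $1/2$. Call the values of these maps *slots*.

For each level $k\in\{1,\dots,K\}$ and each $h\in\mathcal H$, make one copy of the following variables and constraints.

- There is a variable $\theta\ge0$. Each slot $\sigma$ has variables $u_\sigma\in[0,\theta]$ and $\xi_\sigma\in[0,u_\sigma]^b$, with $\sum_\sigma u_\sigma\le k\theta$.
- Each slot $\sigma$ and line $\ell$ of class $1$ or $2$ have variables $u_{\sigma\ell}\ge0$ and $\xi_{\sigma\ell}\in[0,u_{\sigma\ell}]^b$. Summed over the lines of either class, they equal $u_\sigma$ and $\xi_\sigma$.
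- A circuit, scaled by $\theta$ as in Lemma 2.3, has inputs $(u_\sigma,\xi_\sigma)$ and outputs $u_{\sigma\ell}$. On Boolean inputs it reads the occupied slots as a set $A$ of points. If $|A|\le K$, it outputs $1$ exactly when $\sigma$ is occupied and $\ell$ passes through its point with direction $d_1(A)$ or $d_2(A)$.

Let $g_k$ be the sum of the variables $\theta$ of level $k$, and impose $T_k=T_{K+1}+\sum_{l\ge k}g_l$. Using the variables of copy $(k,h)$ in the term for $h$, put
$$p^j_k(a)=\sum_{h\in\mathcal H}\ \sum_{\substack{\ell\ni a\\ \ell\text{ of class }j}}\frac1b\sum_{i=1}^b\Big(\bar a_i\,\xi_{h(a)\ell,i}+(1-\bar a_i)\big(u_{h(a)\ell}-\xi_{h(a)\ell,i}\big)\Big).$$
The two inequalities for $a$ are
$$e_a\le T_{K+1}+\sum_{k=1}^Kp^j_k(a),\qquad j=1,2. \tag{4}$$

Each copy has $2K^4q^3$ pairs $(\sigma,\ell)$, each of cost $b^{O(1)}$. Choosing the two directions costs $K^8b^{O(1)}\le K^4q^2b^{O(1)}$ gates. There are $K(Kb+1)$ copies, which gives the stated size.

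*Proof of (1).* Say that level $k$ *holds* $a$ if $u_{h(a)}=\theta$ and $\xi_{h(a)}=\theta\bar a$ in every copy $(k,h)$. We have $0\le p^j_k(a)\le g_k$. If $p_k^j(a)=g_k$ for either $j$, then level $k$ holds $a$.

Suppose level $k$ holds all points of a $k$-set $A$. In a copy with $\theta>0$ they occupy distinct slots, and all other slots are empty. So the inputs of the circuit are $\theta$ times bits, and $p^j_k$ vanishes outside $L_j(A)$.

Order the points as $a_1,a_2,\dots$ by non-increasing $e_a$, and put $A_l=\{a_1,\dots,a_l\}$. Let $0\le k\le K$. Assume, for every $l\le k$, that $T_l=e_{a_l}$ and that all levels from $l$ on hold $a_l$. Then level $l$ holds $A_l$ for $l\le k$.

By (3), there is a class $j$ with $a_{k+1}\notin L_j(A_l)$ for all $l\le k$. For this class, (4) gives
$$e_{a_{k+1}}\le T_{K+1}+\sum_{l>k}p_l^j(a_{k+1})\le T_{k+1}.$$
If $e_{a_{k+1}}<T_{k+1}$, we are done. Otherwise all levels beyond $k$ hold $a_{k+1}$, and the induction continues.

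*Proof of (2).* Set $T_{K+1}=e_{a_{K+1}}$. At level $k$, use one map $h$ that is injective on $A_k$. Give its copy $\theta=e_{a_k}-e_{a_{k+1}}$ and store each $a\in A_k$ in slot $h(a)$. Then $p^j_k=g_k$ on $A_k$ for both $j$, so (4) holds. $\square$

### 3.2. Reaching a dense subspace

A *flat* is a subspace of $\mathbb R^n$ spanned by $1_N$ and $0/1$ vectors. There are at most $2^{n(n-1)}$ flats. Call a subspace *dense* if it contains more than $2^n/n^{57}$ of the $0/1$ vectors.

Take $K=n^2$, a power of two $q\in[n^{14},2n^{14})$, and $M=q^4$. Fix a partition of $2^N$ into *blocks* of size $M$ such that
$$\text{a flat containing } K+1 \text{ members of one block is dense.} \tag{5}$$
A random partition works, as for the evasive sets of [16]. A flat that is not dense contains at most a fraction $1/(2M)$ of the $0/1$ vectors. It meets a given random block in $K+1$ or more members with probability at most $\binom M{K+1}(2M)^{-K-1}\le2^{-n^2-1}$. There are at most $2^{n^2}$ pairs of a flat and a block. After choosing the partition, remove $\emptyset$ and $N$ from their blocks.

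**Stage 1.** Take a preimputation $x^0$ as a variable. Apply Lemma 3.1 to the excesses $e(S,x^0)$ in each block $\beta$, obtaining variables $T_{\beta,k}$. Feed all the $T_{\beta,k}$ into the system of Lemma 2.4, and minimize its outputs lexicographically.

Let $s$ be the maximum, over the blocks, of the $(K+1)$-th largest value of $e^*$ in the block.

**Lemma 3.2.** *Stage 1 has an optimal solution. Every optimal solution satisfies $\max_\beta T_{\beta,K+1}=s$ and $(e(S,x^0)-s)^+=(e^*(S)-s)^+$ for all coalitions $S$.*

**Proof.** Let $\Lambda(x)$ be the sorted list formed by the $K+1$ largest excesses of every block. Two sorted lists of equal length are compared by the largest value whose multiplicities differ. So merging with a third list preserves both weak and strict lexicographic inequalities.

The list $\Lambda$ is continuous and its first entry has compact sublevel sets, so it has a lexicographic minimizer. By Lemmas 2.4 and 3.1, Stage 1 has an optimal solution. In each one, $x^0$ minimizes $\Lambda$ and $T_{\beta,k}$ is the $k$-th largest excess in $\beta$.

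Go through the values $\tau\ge s$ of $e^*$ in decreasing order. Assume that $e(S,x^0)=e^*(S)$ on $\mathcal E=\{S:e^*(S)>\tau\}$. Each block contains at most $K$ members of $\mathcal E$. For every $\tau'>\tau$, the list $\Lambda(x^0)$ has at least as many entries $\ge\tau'$ as $\Lambda(x^*)$. If a coalition outside $\mathcal E$ had excess $\tau'>\tau$ at $x^0$, it would have more such entries, contradicting optimality.

So all coalitions outside $\mathcal E$ have excess at most $\tau$ at $x^0$. By (1), those with $e^*(S)=\tau$ have excess exactly $\tau$. The final step, $\tau=s$, gives both assertions. $\square$

Using $O(2^n)$ gates, compute $s$ and the game
$$v'(S)=v(S)-(e(S,x^0)-s)^+,\qquad v'(N)=v(N).$$
The excesses of $x^*$ in $v'$ are $\min\{e^*(S),s\}$. Their nonempty upper level sets are upper level sets of $e^*$, so $\nu(v')=x^*$ by Lemma 2.1. **From now on $v$, $e$ and $e^*$ refer to $v'$.**

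As in the sequential scheme, put $V_0=\operatorname{span}(1_N)$ and
$$\tau_i=\max\{e^*(S):S\notin V_{i-1}\},\qquad V_i=\operatorname{span}\big(1_N,\ 1_S:e^*(S)\ge\tau_i\big),$$
until $V_r=\mathbb R^n$. Write $k_i=\dim V_i$, and $\gamma_i=\tau_i-\tau_{i+1}>0$ for $1\le i<r$. Then $\tau_1=s$, and $V_1$ is dense by (5).

### 3.3. The structure of dense subspaces

For a subspace $V$ and $Q\subseteq N$, let
$$\omega(V,Q)=\dim(V+\mathbb R^{N\setminus Q})-\dim V,$$
where $\mathbb R^{N\setminus Q}$ is the coordinate subspace. This is the rank of the vectors $1_j$, $j\notin Q$, modulo $V$. It cannot increase when $V$ grows.

Part (b) of the next lemma is an estimate of Halász's type [7]. We include the known Fourier and Hölder argument (see [4]).

**Lemma 3.3.** *Let $V$ be dense.*

*(a) There are a set $I\subseteq N$ with $|I|\le57\log_2n$ and vectors $\rho_j\in\{0,\pm1\}^I$ such that $1_j-\rho_j\in V$ for all $j\in N$, and $\rho_j=1_j$ for $j\in I$.*

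*(b) If $V$ is a flat, then $\omega(V,Q)\le400$ for some $Q$ with $|Q|\le n^{1/3}$.*

**Proof.** (a) Take a maximal $I$ such that no nonzero vector of $\{0,\pm1\}^I$ lies in $V$. Two distinct $0/1$ vectors in $V$ must differ outside $I$, so $2^{|I|}<n^{57}$. Maximality gives $\rho_j$ for $j\notin I$.

(b) Write $V$ as the kernel of an integer matrix with columns $\alpha_1,\dots,\alpha_n$. If (b) fails, we can greedily choose $m=\lfloor n^{1/3}/401\rfloor$ disjoint sets $B_l$, each indexing $401$ independent columns. By Fourier inversion on the torus and Hölder's inequality, the fraction of $0/1$ vectors in $V$ is at most
$$\int\prod_{j}|\cos(\pi\alpha_j\cdot\theta)|\,d\theta\le\prod_{l=1}^m\Big(\int\prod_{j\in B_l}|\cos(\pi\alpha_j\cdot\theta)|^m\,d\theta\Big)^{1/m}=\Big(\int_0^1|\cos\pi u|^m\,du\Big)^{401}.$$
The equality holds because $\theta\mapsto(\alpha_j\cdot\theta)_{j\in B_l}$ is a surjective homomorphism of tori and so preserves Haar measure. The last expression is at most $m^{-401/2}$, which is less than $n^{-57}$ for large $n$. This contradicts density. $\square$

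For $0\le w\le400$ put $\sigma_w=2^{400-w}n^{1/3}$. The *layer* of a subspace $V$, when it exists, is the least $w$ such that $\omega(V,Q)\le w$ for some $Q$ with $|Q|\le\sigma_w$. Call such a $Q$ a *witness*, and call $J(V)=V+\mathbb R^{N\setminus Q}$ the *hull* of $V$. By Lemma 3.3(b), every $V_i$ with $i\ge1$ has a layer.

**Lemma 3.4.** *The hull does not depend on the witness. If $V\subseteq V'$ have the same layer, then $J(V)\subseteq J(V')$ and $V'\cap J(V)=V$.*

**Proof.** Let $Q,Q'$ be witnesses for $V$ in layer $w$. Then $\omega(V,Q\cup Q')\ge w$. This is trivial for $w=0$, and otherwise follows from minimality, since $|Q\cup Q'|\le\sigma_{w-1}$. The space $V+\mathbb R^{N\setminus(Q\cup Q')}$ lies in both candidate hulls, and these have dimension at most $\dim V+w$. So all three spaces coincide and have dimension $\dim V+w$.

A witness for $V$ is also one for $V'$. Hence $J(V')=V'+J(V)$, and
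$$w=\dim J(V')-\dim V'=\dim J(V)-\dim(V'\cap J(V)).$$
Thus $V'\cap J(V)$ contains $V$ and has the same dimension. $\square$

Let $\mathcal J$ be the family of subspaces that are spanned by $0/1$ vectors and contain $\mathbb R^{N\setminus Q}$ for some $Q$ with $|Q|\le\sigma_0$. Such a subspace is determined by $Q$ and by at most $|Q|$ vectors of $\{0,1\}^Q$. Therefore $|\mathcal J|=2^{O(n^{2/3})}$. The hulls of $V_1,\dots,V_r$ belong to $\mathcal J$.

### 3.4. Measuring the least core

The least core is the polytope $X$ of preimputations whose excesses are all at most $s$. We measure it by successive chords, using reduced games in the manner of Davis and Maschler [3].

**Stage 2.** Put $X_1=X$. For $h=1,\dots,n$, use one stage to choose $a^h,b^h\in X_h$ maximizing $a^h_h-b^h_h$. Set
$$y^h=a^h-b^h,\qquad m_h=\tfrac12(a^h_h+b^h_h),\qquad X_{h+1}=\{x\in X_h:x_h=m_h\}.$$

These stages have total size $O(2^n)$. To see this, put $f_1(S)=v(S)-s$ for coalitions, $f_1(\emptyset)=0$ and $f_1(N)=v(N)$. Compute by gates
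$$f_{h+1}(S)=\max\{f_h(S),\ f_h(S\cup\{h\})-m_h\},\qquad S\subseteq\{h+1,\dots,n\}.$$
Then $X_h$ consists of the preimputations with $x_i=m_i$ for $i<h$ and $x(S)\ge f_h(S)$ for $S\subseteq\{h,\dots,n\}$. The number of inequalities halves at every step.

Define the seminorm $c(z)=\sum_h|z\cdot y^h|$, and put $H=4^n\,n\cdot n!$.

**Lemma 3.5.** *The seminorm $c$ vanishes on $V_1$. If $1\le i<r$ and $z\in\mathbb Z^n\setminus V_i$, then $c(z)\ge2\gamma_i/H$.*

**Proof.** By (1), $x-x^*$ is orthogonal to $V_1$ for all $x\in X$. This proves the first assertion.

Let $\Delta_h$ be the length of the range of $z\cdot x$ on $X_h$. We claim that
$$\Delta_h\le4\Delta_{h+1}+|z\cdot y^h|.$$
This is clear if $y^h_h=0$, since then $X_{h+1}=X_h$. Otherwise let $o=(a^h+b^h)/2\in X_{h+1}$ and take $x\in X_h$, by symmetry with $x_h\ge m_h$. For some $\lambda\in[0,1/2]$, the point $x'=(1-\lambda)x+\lambda b^h$ lies in $X_{h+1}$. Since
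$$(1-\lambda)(x-o)=(x'-o)+\lambda y^h/2,$$
we get $|z\cdot(x-o)|\le2\Delta_{h+1}+|z\cdot y^h|/2$, and the claim follows. As $\Delta_{n+1}=0$, we conclude that $\Delta_1\le4^nc(z)$.

By Cramer's rule, $V_i^\perp$ is spanned by integer vectors of $\ell_1$-norm at most $n\cdot n!$. One of them, $y$, has $|z\cdot y|\ge1$. Coalitions outside $V_i$ have $e^*(S)\le\tau_{i+1}$, so both points $x^*\pm\gamma_iy/(n\cdot n!)$ lie in $X$. Hence $\Delta_1\ge2\gamma_i/(n\cdot n!)$. $\square$

Consider all pairs $P=(I,W)$, where $|I|\le57\log_2n$ and $W$ is a proper subspace of $\mathbb R^I$ spanned by integer vectors with entries in $[-n,n]$. There are $2^{O(\log^3n)}$ such pairs.

**Stage 3.** For every pair $P$, every $j\in N$ and every $\rho\in\{0,\pm1\}^I$, compute by gates
$$\eta_P=\min\{c(z):z\in\{0,\pm1,\pm2\}^I\setminus W\},\qquad \kappa_{P,j,\rho}=H\big(\eta_P/2-c(1_j-\rho)\big)^+.$$

If $\kappa_{P,j,\rho}$ and $\kappa_{P,j,\rho'}$ are both positive, then $c(\rho-\rho')<\eta_P$. Thus
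$$\kappa_{P,j,\rho}>0\ \text{ and }\ \kappa_{P,j,\rho'}>0\quad\Longrightarrow\quad\rho-\rho'\in W. \tag{6}$$

### 3.5. The remaining levels

**Stage 4.** For each pair $P=(I,W)$, introduce variables with
$$g_P\ge0,\qquad0\le g_{P,j,\rho}\le\kappa_{P,j,\rho},\qquad\sum_\rho g_{P,j,\rho}=g_P\quad(j\in N).$$
Call $P$ *active* if $g_P>0$. Sum the variables $g_{P,j,\rho}$ over each class of $\rho$ modulo $W$. By (6), these sums equal $g_P$ times bits. For an active pair, the bits select one class $\rho_j+W$ for each $j$, and so they determine the subspace
$$V_P=\Big\{z\in\mathbb R^n:\ \sum_jz_j\rho_j\in W\Big\}.$$

Feed the sums into a circuit scaled by $g_P$. The circuit tests that $1_N\in V_P$, that $2\le\dim V_P\le n-1$, and that $V_P$ has a layer $w_P$ and a hull $J_P\in\mathcal J$. We require its accepting output to equal $g_P$.

The circuit also computes an integer basis of $V_P^\perp$ with polynomially many bits. Let $\psi_P(S)$ be the sum of $y(S)^2$ over the vectors $y$ of this basis. Then $\psi_P(S)=0$ for $S\in V_P$, and otherwise $1\le\psi_P(S)\le H'$. Here $H'$ is an integer with polynomially many bits that depends only on $n$.

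The further outputs are the following, for all $k$, $w$ and $J\in\mathcal J$:

- the bits $[\dim V_P\ge k]$ and $[w_P=w,\ J_P=J]$;
- the products of $[w_P=w,\ J_P=J]$ with the binary digits of the coefficients of the quadratic form $\psi_P$, positive and negative parts separately;
- the products of $[w_P=w]$ with the binary digits of $\#(V_P\cap J)$.

Layers and hulls are found by trying all sets $Q$ with $|Q|\le\sigma_0$. The count $\#(V_P\cap J)$ is found by trying all subsets of a set $Q$ that defines $J$, and then using dynamic programming on the partial sums of the $\rho_j$, which lie in $[-n,n]^I$. So each circuit has size $2^{O(n^{2/3})}$.

By Lemma 2.3, every sum over active pairs below is a fixed linear expression in the output variables. Introduce a preimputation $x$, a variable $t$, and variables $d^w_S\ge0$. For all coalitions $S$, all $0\le w\le400$ and all $J\in\mathcal J$, impose
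$$e(S,x)\le t+\sum_wd^w_S, \tag{7}$$
$$d^w_S\le\sum_{P:\,w_P=w,\ S\in J_P}g_P\big(1-\psi_P(S)/H'\big), \tag{8}$$
$$d^w_S\ge\sum_{P:\,w_P=w,\ S\in J_P}g_P\big(1-\psi_P(S)\big), \tag{9}$$
$$\sum_{S\in J}d^w_S\le\sum_{P:\,w_P=w}g_P\,\#(V_P\cap J). \tag{10}$$
Minimize lexicographically $(T_2,\dots,T_n)$, where
$$T_k=t+\sum_{P:\,\dim V_P\ge k}g_P.$$

**Lemma 3.6.** *Stage 4 has an optimal solution. Every optimal solution has $x=x^*$ and*
$$T_k=\tau_i\qquad(k_{i-1}<k\le k_i,\ \ 1\le i\le r). \tag{11}$$

**Proof.** *A feasible solution satisfying (11).* Apply Lemma 3.3(a) to $V_1$, and put $\varphi(z)=\sum_jz_j\rho_j$. The map $\varphi$ is the identity on $\mathbb R^I$, and $z-\varphi(z)\in V_1$ for all $z$.

For $1\le i<r$ let $W_i=\varphi(V_i)$. Then $W_i=V_i\cap\mathbb R^I$ and $V_i=\varphi^{-1}(W_i)$. The space $W_i$ is spanned by vectors $\varphi(1_S)$, whose entries are integers in $[-n,n]$. So the $P_i=(I,W_i)$ are distinct pairs from our list.

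Lemma 3.5 gives $\eta_{P_i}\ge2\gamma_i/H$ and $c(1_j-\rho_j)=0$. Hence $\kappa_{P_i,j,\rho_j}\ge\gamma_i$. We may therefore set $g_{P_i}=g_{P_i,j,\rho_j}=\gamma_i$ and leave all other pairs inactive. Then $V_{P_i}=V_i$, and the circuits accept.

Take $x=x^*$ and $t=\tau_r$. Let $d^w_S$ be the sum of the $\gamma_i$ for which $V_i$ has layer $w$ and contains $S$. Constraints (8) and (9) hold term by term, and (10) holds with equality. If $S\in V_i\setminus V_{i-1}$, the right side of (7) is $\tau_i\ge e^*(S)$. So the solution is feasible, and it satisfies (11).

*Optimality and uniqueness of $x$.* Take any feasible solution whose objective vector is lexicographically at most (11). We prove by induction on $i=0,\dots,r$ that:

- $T_k$ is as in (11) for $2\le k\le k_i$, and $x-x^*$ is orthogonal to $V_i$;
- each active $V_P$ of dimension at most $k_i$ is one of $V_1,\dots,V_i$;
- each active $V_P$ of larger dimension contains $V_i$.

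The case $i=0$ follows from the tests made by the circuits. Assume the assertions for $i-1$. Call an active pair *old* if $\dim V_P\le k_{i-1}$, and *new* otherwise. We claim that, for every coalition $S\notin V_{i-1}$ and every $w$,
$$d^w_S\le\sum_{P\text{ new},\ w_P=w}g_P, \tag{12}$$
with equality only if $S\in V_P$ for all the pairs in this sum.

If no old pair of layer $w$ has $S\in J_P$, the claim follows from (8).

Otherwise let $V$ be the largest subspace among the old pairs of layer $w$, and let $J=J(V)$. Then $S\in J$ by Lemma 3.4, and $S\notin V$. Sum (9) over the coalitions in $V$, and consider the contribution of each active pair $P$ of layer $w$.

- If $P$ is old, then $V_P\subseteq V$, and Lemma 3.4 gives $V\cap J_P=V_P$. The contribution is $g_P\,\#V_P=g_P\,\#(V_P\cap J)$.
- If $P$ is new, then $V\subseteq V_P$, and Lemma 3.4 gives $V_P\cap J=V$. The contribution is $g_P\,\#V=g_P\,\#(V_P\cap J)$.

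Thus the coalitions in $V$ already exhaust the right side of (10) for $J$. It follows that $d^w_S=0$. So (12) holds, and equality means that its sum is empty. This proves the claim.

By (7) and (12), every $S\notin V_{i-1}$ satisfies
$$e(S,x)\le T_{k_{i-1}+1}\le\tau_i,$$
where the second inequality comes from the assumption on the objective vector. Coalitions in $V_{i-1}$ have $e(S,x)=e^*(S)$. Applying (1) with $\tau=\tau_i$, we find that every $S\notin V_{i-1}$ with $e^*(S)=\tau_i$ has $e(S,x)=\tau_i$.

Hence $T_{k_{i-1}+1}=\tau_i$, and $x-x^*$ is orthogonal to $V_i$. For these coalitions (12) is an equality in every layer, so every new $V_P$ contains $V_i$. In particular, no active subspace has dimension strictly between $k_{i-1}$ and $k_i$, and those of dimension $k_i$ equal $V_i$. This gives the assertions for $i$.

For $i=r$ we obtain (11) and $x=x^*$. $\square$

## 4. Computational aspects

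We can now assemble the program.

**Proof of Theorem 3.1.** By Lemmas 3.2 and 3.6, and because the sets $X_h$ are nonempty and compact, every partial run can be completed. Every run ends with $x=x^*$. The optimal values of Stages 1 and 4 depend only on the game. The other objectives are continuous functions of quantities that range over bounded sets. So Lemma 2.2 merges all the stages into a single linear program for the nucleolus.

Its parts have the following sizes.

| Part | Size |
|---|---|
| Inequalities (4), over all blocks | $O(2^n)$ |
| Remainder of the systems of Lemma 3.1 | $2^nn^{-2}(\log n)^{O(1)}$ |
| Sorting system of Stage 1 | $O(n^42^n/M)$ |
| Gates for $s$ and $v'$, and Stage 2 | $O(2^n)$ |
| Stage 3, the circuits of Stage 4, and (10) | $2^{O(n^{2/3})}$ |
| Variables $d^w_S$ and constraints (7)–(9) | $O(2^n)$ |

The second row uses $K^6q^3=Mn^{12}/q\le M/n^2$. The total is $O(2^n)$.

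It remains to remove coefficients outside $\{-1,0,1\}$. Suppose all coefficients of a variable $z$ are integer multiples of $1/D$, where $D$ and the numerators have at most $L$ bits. Introduce variables with $z'_l=z_l$ and $z_{l+1}=z_l+z'_l$ for $0\le l<L$, so that $z_l=2^lz_0$. Impose $z=Dz_0$, with $D$ written in binary. Each occurrence of $z$ then becomes a signed sum of distinct variables $z_l$. The cost is $O(L)$.

This is needed with $L=O(\log n)$ for the variables in the second row of the table. Elsewhere it is needed for only $2^{O(n^{2/3})}$ variables, with $L$ polynomial in $n$. The added size is $o(2^n)$. $\square$

We have not optimized any constant. The blocks and the family $\mathcal H$ are shown to exist by counting, and they depend only on $n$. As in [17], the objective contains high powers of a small number $\delta$. Theorem 3.1 does not bound the number of nonzero coefficients or the encoding length of the objective by $O(2^n)$.

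## 5. Conclusions

When the game enters only through the right-hand side, the smallest linear program that returns the prenucleolus of every $n$-person game has $\Theta(2^n)$ variables and constraints in total. The $O(4^n)$ bound of Puerto and Perea can therefore be lowered to the size of the game, keeping their restriction on the constraint coefficients, and no further. Up to a constant factor, the whole lexicographic minimization fits in a program as small as the usual one for the least core. The best constant remains open, as does the same question for the nucleolus over imputations.
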